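# How Hard is it to Evaluate a Universal Set Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins showed that a function that is both a $\log n$-DNF and a $\log n$-CNF formula is specified by its values on any $(n,2\log n)$-universal set. They asked whether this representation is "honest," and in particular whether it can be evaluated in polynomial time. We show that, when arbitrary universal sets are allowed, the answer is no under the randomized Exponential Time Hypothesis. Exhaustive search evaluates the representation in time $n^{O(\log n)}$, and under this hypothesis time $n^{(\log n)^{1-\epsilon}}$ is impossible for every $\epsilon>0$. The bound holds even if the target is a parity of $\log n$ variables and the set is $(n,C\log n)$-universal for any constant $C\ge 2$. We obtain the same bound for certain $(n,2\log n)$-universal sets fixed in advance, assuming that some injective circuits take nearly exponential time to invert. The proof also shows that, under the randomized Exponential Time Hypothesis, general binary linear codes cannot be decoded in polynomial time up to any fixed fraction of their minimum distance.

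## 1 Introduction

Exact learning in Angluin's model [1] has two costs: the queries that identify the target, and the computation that turns the answers into predictions. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [11] characterized the classes for which the first cost is polynomial. Their last application concerns the class $\mathcal Q=\log n\text{-DNF}\cap\log n\text{-CNF}$. They proved that no two concepts in $\mathcal Q$ agree on an $(n,2\log n)$-universal set, so a learner can query any such set and output the list of answers. They noted that computing the value of the target on a new assignment from this list is a problem in NP $\cap$ co-NP. Their paper ends by asking whether the list is an honest representation, which would require solving this problem in polynomial time.

Several later results bear on the question. Fitting a sparse parity or a junta to an arbitrary sample is hard under worst-case assumptions; see Downey et al. [9], Bhattacharyya et al. [6], and Koch, Strassle and Tan [14]. These results do not promise a universal sample. For parities, that promise is closely related to asking that a code be decoded within half its minimum distance, a problem whose complexity was raised by Vardy [19]. Dumer, Micciancio and Sudan [10] proved that decoding is hard at every fixed fraction of the distance *above* one half, where the answer need not be unique.

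There is also average-case evidence. A random set of suitable polynomial size is universal, so the conjectured hardness of learning juntas from uniform examples [15] points to a negative answer. Recently, Vardi [18] derived hardness of learning juntas from a lattice assumption. Neither assumption is known to follow from the worst-case hardness of satisfiability.

We prove three results.

- Under the randomized Exponential Time Hypothesis (ETH), universal set representations can be neither evaluated nor recognized in time $n^{(\log n)^{1-\epsilon}}$. Here the set is part of the input. Thus both requirements of honesty fail, and exhaustive search is a nearly optimal way to evaluate.
- Under an assumption on inverting injective circuits, evaluation is equally hard for certain efficiently constructible universal sets that are chosen before the target.
- Under randomized ETH, decoding is hard at every fixed fraction of the minimum distance.

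All three follow from one unconditional construction. It turns a formula with $M$ clauses into a linear code of length $2^k$, with $k$ close to $\sqrt M$. Each satisfying assignment gives a codeword of weight $k$, and *every* codeword of weight at most $Ck$ is a sum of these.

The construction borrows several ideas. The translation into polynomials is standard in work on probabilistically checkable proofs [3, 5]. Linear combinations of local assignments were used by Arora et al. [2]. Dinur, Kindler, Raz and Safra [8], whose method is the closest to ours, analyzed such combinations of low-degree polynomials. Our gluing argument adapts those of Raz and Safra [17] and Ben-Sasson and Sudan [4].

The additional difficulty here is that it does not suffice to explain most of a codeword. A single short codeword, supported on a few local assignments, would destroy universality. We exclude such codewords by recording derivatives in the local assignments and using an expansion argument of Kalev and Ta-Shma [13].

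Section 2 fixes terminology. Section 3 relates universal sets to codes, and Section 4 contains the construction. Section 5 proves the main lower bound, and Section 6 gives the other two applications.

## 2 Definitions

Logarithms are to base 2. A list $X$ of assignments in $\{0,1\}^n$ is *$(n,t)$-universal* if, on every set of $t$ coordinates, each of the $2^t$ patterns occurs in $X$. It is *$t$-balanced* if each such pattern occurs in a fraction $(1\pm 1/n)2^{-t}$ of $X$. A $t$-balanced list is $(n,t')$-universal for all $t'\le t$.

A function $f$ on $n$ variables belongs to $\mathcal Q$ if both $f$ and $\overline f$ are disjunctions of terms with at most $\log n$ literals. The *weight* of $e\in\mathbb F_2^n$ is its number of ones. If $e$ has weight at most $\log n$, then the parity $f_e(x)=e\cdot x$ belongs to $\mathcal Q$.

A *universal set representation* of $f\in\mathcal Q$ is a list of examples $(x,f(x))$ whose assignments are $(n,2\log n)$-universal. The *evaluation problem* is to compute $f(x)$, given such a list and any assignment $x$. The *recognition problem* is to decide whether a list of examples is such a representation. In the terminology of [11], the representation is *honest* if both problems can be solved in polynomial time. In running times for these problems, we suppress factors polynomial in the length of the input.

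A 3-CNF formula has three literals in each clause, with repetitions allowed, and we assume that all its variables occur in it. *Randomized ETH* states that, for some $c>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas on $N$ variables in time $O(2^{cN})$.

We use two published results.

**Fact 1** *Under randomized ETH, no bounded-error algorithm running in time $2^{o(M)}$ decides satisfiability of 3-CNF formulas that have $M$ clauses and at most one satisfying assignment.*

Calabro et al. [7] prove exponential hardness under this promise in terms of the number of variables. The sparsification lemma [12] writes a formula on $N$ variables as a disjunction of $2^{\gamma N}$ formulas on the same variables, each with $O(N)$ clauses, for any $\gamma>0$. This preserves the promise and gives the stated form.

**Fact 2** (Naor and Naor [16]) *Given $t$ and $\eta>0$, one can construct in time polynomial in $t/\eta$ a list $\Omega$ of vectors in $\mathbb F_2^t$ such that $|\mathbf E_{\rho\in\Omega}(-1)^{u\cdot\rho}|\le\eta$ for every nonzero $u\in\mathbb F_2^t$.*

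We also use the following form of the Schwartz–Zippel bound. A nonzero polynomial over $\mathbb F_q$ in at most $m$ variables, of degree at most $D$ in each, vanishes on at most a fraction $mD/q$ of its inputs.

## 3 Universal Sets and Linear Codes

We begin with the upper bound, which is implicit in [11].

**Proposition 1** *The evaluation problem can be solved in time $n^{O(\log n)}$.*

**Proof:** Search for a term $T$ of at most $\log n$ literals, satisfied by $x$, such that all examples satisfying $T$ have the same label $b$. Output $b$. The search succeeds because $x$ satisfies a short term of $f$ or of $\overline f$. Call that term $T'$. Whichever $T$ is found, universality gives an example satisfying $T\wedge T'$, and so $b=f(x)$. ■

Our hard instances come from matrices. Fix an integer $C\ge2$, and let $n=2^k$ with $k\ge 2$. Let $H$ be a matrix over $\mathbb F_2$ with $n$ columns and $t=n^{O(1)}$ rows. Take $\Omega$ from Fact 2 with $\eta=n^{-C-1}$. For $\sigma\in\mathbb F_2^t$, define

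$$X(H)=\big(H^{T}\rho\big)_{\rho\in\Omega},\qquad E(H,\sigma)=\big(H^{T}\rho,\ \sigma\cdot\rho\big)_{\rho\in\Omega}.$$

Both lists can be computed in time polynomial in $n$. This is Naor and Naor's construction of universal sets, applied to a matrix of our choosing.

**Lemma 1** *Suppose that the kernel of $H$ contains no nonzero vector of weight at most $Ck$.*

1. *$X(H)$ is $Ck$-balanced.*
2. *If $He=\sigma$, then $f_e$ is consistent with $E(H,\sigma)$.*
3. *If no $e$ of weight at most $Ck$ satisfies $He=\sigma$, then no function in $\mathcal Q$ is consistent with $E(H,\sigma)$.*

**Proof:** The identity $e\cdot H^T\rho=(He)\cdot\rho$ proves part 2. It also shows that every nonempty parity of at most $Ck$ coordinates has bias at most $\eta$ on $X(H)$. By Fourier inversion, every pattern on $Ck$ coordinates has frequency within $\eta$ of $n^{-C}$. This proves part 1.

In part 3, the sum of the label and any parity of at most $Ck$ coordinates also has bias at most $\eta$. Each pattern therefore occurs with each label, with frequency at least $n^{-C}/2-\eta>0$. In particular there is a positive example, and every term of at most $k$ literals that it satisfies is also satisfied by a negative example. ■

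## 4 Encoding Satisfying Assignments as Sparse Vectors

This section proves the following theorem.

**Theorem 1** *Fix an integer $C\ge2$ and a real $\gamma>0$. Let $\varphi$ be a 3-CNF formula with $N$ variables and $M$ clauses, where $M$ is sufficiently large. For some $k$ with $M^{1/2}\le k\le M^{1/2+\gamma}$ and $n=2^k$, one can deterministically compute, in time polynomial in $n$, a binary matrix $B$ with $n$ columns and vectors $p_0,\ldots,p_N\in\mathbb F_2^n$ with the following properties.*

1. *Each satisfying assignment $a$ of $\varphi$ has an encoding $e(a)\in\ker B$ of weight $k$, such that $p_0\cdot e(a)=1$ and $p_i\cdot e(a)=a_i$ for $1\le i\le N$.*
2. *Every vector in $\ker B$ of weight at most $Ck$ is a (possibly empty) sum of at most $4C/3$ distinct encodings.*

Choose a constant $m\ge7$ with $(m-1)/(2m-6)<1/2+\gamma$, and put

$$h=\lceil M^{1/(2m-6)}\rceil,\qquad d=4h,\qquad s=\lceil 2m\log h\rceil .$$

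Let $q$ be the least prime that is at least $160mC^2sd$. Let $F=\mathbb F_q$ and $k=\binom m2q^{m-2}$. Constants in asymptotic notation may depend on $m$ and $C$.

Since $q=O(h\log h)$, for large $M$ we have

$$h^m\le M,\qquad h^{m-2}\le k\le h^{m-1},\qquad 2^s>3Ck(sd+1). \tag{1}$$

In particular, $k$ lies in the required range. We write $x^{j\leftarrow u}$ for the point $x$ with its $j$th coordinate replaced by $u$.

### 4.1 From Formulas to Polynomials

A *system* has unknown polynomials $z_1,\ldots,z_\ell\in F[x_1,\ldots,x_m]$ and two kinds of constraints:

- For each $c$ and $j$, there is a bound $d_{cj}\le d$ on the degree of $z_c$ in $x_j$.
- There is a list of polynomial identities $\Phi(x,z(x))=0$. Each $\Phi(x,Y)$ has degree at most $h$ in each $x_j$ and total degree at most 3 in $Y$.

**Lemma 2** *In time polynomial in $M$, one can construct a system with $\ell=O(M/h^{m-1})$ whose solutions $z^a$ are in bijection with the satisfying assignments $a$ of $\varphi$. For each $i$, the construction specifies an index $c$ and a point $x$ such that $z^a_c(x)=a_i$ for all such $a$.*

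**Proof:** Let $S=\{0,\ldots,h-1\}\subseteq F$ and $b=3\lceil M/h^m\rceil$. Call the elements of $S^m\times\{1,\ldots,b\}$ *slots*. Give each occurrence of a literal its own slot, placing the three literals of each clause over a common point of $S^m$. Let $\tau$ be a permutation of the slots that cycles through the occurrences of each variable and fixes the vacant slots.

Satisfying assignments correspond bijectively to tables $y^0$, indexed by slots, that meet the following conditions. The entries are 0 or 1, vacant slots hold 0, each clause is satisfied, and $y^0\circ\tau=y^0$. All conditions but the last are equations of degree at most 3 in the entries over a single point.

To handle the last condition, we factor $\tau$. A permutation $(u,v)\mapsto(u',v')$ of a product $U\times V$ defines a $|U|$-regular bipartite multigraph, with an edge from $v$ to $v'$ for each pair $(u,v)$. By König's theorem, its edges have a proper coloring by elements $c\in U$. The permutation then factors as

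$$(u,v)\mapsto(c,v)\mapsto(c,v')\mapsto(u',v').$$

Recursing on the middle factor gives $\tau=\tau_1\circ\cdots\circ\tau_{2m+1}$, where each $\tau_i$ changes only one of the $m+1$ coordinates. Introduce tables $y^i=y^{i-1}\circ\tau_i$, and require $y^{2m+1}=y^0$.

Collect all the tables into one function $y:S^m\to F^{(2m+2)b}$. The conditions now have the form

$$\Psi_x\big((y(x^{j\leftarrow u}))_{j\le m,\,u\in S}\big)=0\qquad\text{for all }x\in S^m,$$

where $\Psi_x$ is a list of $O(b)$ polynomials of degree at most 3. Pad these lists to a common length. Interpolate both $y$ and the coefficients of $\Psi_x$ by polynomials of degree less than $h$ in each $x_j$, and write $\Psi(x,\cdot)$ for the latter.

The unknowns of the system are the components of vectors $y$, $y_{j,u}$, $v_{j,u}$ and $w_j$, for $j\le m$ and $u\in S$. The first three have degree less than $h$ in every variable, and $y_{j,u}$ has degree 0 in $x_j$. The vector $w_j$ has degree less than $h$ in $x_1,\ldots,x_{j-1}$ and at most $d$ in the other variables. With $P(X)=\prod_{u\in S}(X-u)$, the identities are

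$$y-y_{j,u}=(x_j-u)\,v_{j,u},\qquad \Psi\big(x,(y_{j,u})_{j,u}\big)=\sum_{j=1}^m P(x_j)\,w_j .$$

The first identities force $y_{j,u}(x)=y(x^{j\leftarrow u})$ and determine $v_{j,u}$. The last then implies all the conditions on $S^m$.

Conversely, suppose those conditions hold. The left side of the last identity has degree at most $4(h-1)$ in each variable. Divide it by $P(x_1)$, divide the remainder by $P(x_2)$, and so on. The final remainder has degree less than $h$ in each variable and vanishes on $S^m$, so it is zero. The quotients are suitable vectors $w_j$.

These vectors are unique. If $\sum_jP(x_j)w_j=0$, then comparing degrees in $x_1$ gives $w_1=0$, comparing degrees in $x_2$ gives $w_2=0$, and so on. Finally, there are $O(hb)$ unknowns, and each $a_i$ is an entry of $y^0$. ■

### 4.2 The Matrix

A *flat* is a subset of $F^m$ obtained by fixing some coordinates. *Lines* and *planes* are flats with one and two free coordinates, so there are exactly $k$ planes.

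A *map* on a flat is a tuple $G=(G_{\alpha,c})$ of polynomials in the free variables, of degree at most $d$ in each. The indices range over $\alpha\in\{0,\ldots,s-1\}^m$ and $1\le c\le\ell$. We write $G_\alpha$ for $(G_{\alpha,c})_{c}$, and $\mathbf 1_j$ for the $j$th unit vector. A *view* on a plane $\pi$ is a map $G$ on $\pi$ such that:

- **(V1)** $\partial G_\alpha/\partial x_j=G_{\alpha+\mathbf 1_j}$ whenever $x_j$ is free and $\alpha_j<s-1$;
- **(V2)** $G_{0,c}$ has degree at most $d_{cj}$ in each free variable $x_j$;
- **(V3)** $\Phi(x,G_0(x))=0$ for every identity $\Phi$ of the system and every $x\in\pi$.

For a solution $z$, let $Jz=(\partial^\alpha z)_\alpha$ be its tuple of partial derivatives. The restriction of $Jz$ to any plane is a view.

The columns of $B$ are indexed by pairs $(\pi,G)$, where $G$ is a view on $\pi$. The logarithm of the number of maps on a plane is

$$\ell s^m(d+1)^2\log q=O\big(Mh^{3-m}(\log h)^{m+1}\big)=O\big(h^{m-3}(\log h)^{m+1}\big)=o(k).$$

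Hence there are at most $2^k$ columns, and they can be listed in time polynomial in $2^k$.

A binary vector indexed by the columns is the same as a *family* $\mathcal A=(A_\pi)$, where $A_\pi$ is a set of views on $\pi$. Its weight is $|\mathcal A|=\sum_\pi|A_\pi|$.

For a set $A$ of maps on a flat and a subflat $W$, let $A|_W$ be the set of maps on $W$ that are restrictions of an *odd* number of members of $A$. This operation is linear over $\mathbb F_2$, never increases size, and can be carried out in stages. Call $\mathcal A$ *coherent* if, for each point $x$, the set $A_\pi|_x$ is the same for all planes $\pi$ through $x$. We then denote this set by $A_x$.

Coherence is expressed by one linear equation for each point, pair of planes through it, and possible value of a map there. These $2^{o(k)}$ equations are the rows of $B$. To obtain exactly $n=2^k$ columns, add dummy columns, together with rows forcing the dummy coordinates to be zero.

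Define $e(a)$ by $A_\pi=\{Jz^a|_\pi\}$. This family is coherent and has weight $k$. Let $p_0$ indicate all the views on one fixed plane. For $i\ge1$, take $c$ and $x$ from Lemma 2, fix a plane through $x$, and let $p_i$ indicate the views $G$ on it with $G_{0,c}(x)=1$. This proves part 1 of Theorem 1.

### 4.3 Light Families are Evenly Spread

A family of weight $Ck$ might place all its weight on one plane. To rule this out, we need to show that few views cancel under restriction, even when there are far more than $q$ of them. The next lemma is a form of the argument of Kalev and Ta-Shma [13]. We include a proof because we need it over fields of rational functions.

**Lemma 3** *Let $K$ be a field of characteristic $q>d$. Let $A\subseteq K[X]$ be a set of polynomials of degree at most $d$, with $|A|(sd+1)<2^s$. There are sets $\mathrm{Bad}(g)\subseteq K$, for $g\in A$, each of size at most $sd$, with the following property. If distinct $g,\tilde g\in A$ have the same derivatives of orders $0,\ldots,s-1$ at $u$, then $u\in\mathrm{Bad}(g)\cup\mathrm{Bad}(\tilde g)$.*

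**Proof:** For a multilinear $P\in K[Y_0,\ldots,Y_{s-1}]$, put $P[g]=P(g,g',\ldots,g^{(s-1)})$. This polynomial has degree at most $sd$. Requiring $P[g]=0$ for all $g\in A$ imposes fewer than $2^s$ linear conditions, so some nonzero $P_0$ meets them all.

Whenever $P_i$ is nonconstant, let $Y_t$ be its highest variable and write $P_i=Y_tP_{i+1}+R_i$, where $P_{i+1}$ and $R_i$ involve only lower variables. The sequence $P_0,P_1,\ldots$ ends in a nonzero constant. For $g\in A$, let $i(g)\ge1$ be least with $P_{i(g)}[g]\ne0$. Let $\mathrm{Bad}(g)$ be the set of roots of this polynomial.

Suppose that $g\neq\tilde g$ have the same first $s$ derivatives at a point $u$ outside both sets. Then $P_i[g](u)=P_i[\tilde g](u)$ for all $i$. The first nonzero value in this sequence has index $i(g)$, and also index $i(\tilde g)$. Call this index $i+1$, and let $Y_t$ be the highest variable of $P_i$. Subtracting $P_i[\tilde g]=0$ from $P_i[g]=0$ gives

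$$(g-\tilde g)^{(t)}\,P_{i+1}[g]=\tilde g^{(t)}\big(P_{i+1}[\tilde g]-P_{i+1}[g]\big)+R_i[\tilde g]-R_i[g].$$

Let $\nu\le d$ be the order to which $g-\tilde g$ vanishes at $u$. Since $q>d$, we have $\nu\ge s>t$, and the left side vanishes to order exactly $\nu-t$. The right side lies in the ideal generated by the derivatives of $g-\tilde g$ of order less than $t$. It therefore vanishes to order greater than $\nu-t$, a contradiction. ■

**Lemma 4** *If $\mathcal A$ is coherent and $|\mathcal A|\le3Ck$, then $\max_\pi|A_\pi|\le\frac43|\mathcal A|/k$.*

**Proof:** Put $\theta=1-2sd/q$. Let $A$ be a set of at most $3Ck$ maps on a line or plane, all satisfying (V1), and let $x_j$ be a free variable. We first show that

$$\mathbf E_{u\in F}\ \big|A|_{x_j=u}\big|\ \ge\ \theta|A|. \tag{2}$$

With $G\in A$ associate the polynomial

$$g=\sum_{\alpha:\,\alpha_j=0}\ \sum_c T_{\alpha,c}\,G_{\alpha,c},$$

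where the $T_{\alpha,c}$ are new indeterminates. Regard $g$ as a polynomial in $x_j$ over the field of rational functions in these indeterminates and the other free variable, if there is one. By (V1), $g$ determines $G$. Also by (V1), maps with the same restriction to $x_j=u$ give polynomials with the same first $s$ derivatives at $u$.

Lemma 3 applies by (1). Group the members of $A$ by their restriction to $x_j=u$. In each group, $u$ is bad for all members except possibly one. Hence the number of singleton groups is at least $|A|-2|\{g:u\in\mathrm{Bad}(g)\}|$. Each singleton contributes to $A|_{x_j=u}$, and averaging over $u$ proves (2).

Let $r=\max_\pi|A_\pi|$. Applying (2) twice to a plane with $r$ views gives a point $o$ with $|A_o|\ge\theta^2r$.

Now consider any line $L$, point $y\in L$ and plane $\pi\supseteq L$. The set $A_\pi|_L$ has at least $|A_y|$ members, so (2) gives $\mathbf E_{x\in L}|A_x|\ge\theta|A_y|$. Start at $o$ and replace its coordinates by random ones, one at a time. This yields

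$$\mathbf E_{x\in F^m}|A_x|\ge\theta^{m+2}r\ge\tfrac34r .$$

A random point on a random plane is uniform in $F^m$, and $|A_x|\le|A_\pi|$ for $x\in\pi$. The left side is therefore at most $|\mathcal A|/k$. ■

### 4.4 Gluing the Views

Let $\mathcal A$ be a nonzero coherent family of weight at most $3Ck$, and let $r=\max_\pi|A_\pi|$. By Lemma 4, $1\le r\le4C$. Put $\delta=16C^2d/q$, so that $r^2d/q\le\delta\le1/(10m)$.

Call a point $x$ *regular* if $|A_x|=r$. Every plane through a regular point $x$ has exactly $r$ views in $\mathcal A$, and their values at $x$ are the $r$ distinct members of $A_x$.

**Lemma 5** *A regular point exists. A line through a regular point has at most $\delta q$ irregular points. In any flat containing a regular point, at least $9/10$ of the points are regular.*

**Proof:** On a plane with $r$ views, the fraction of points at which some two views agree is at most $\binom r2\cdot2d/q<1$. This proves the first statement.

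Given a line through a regular point, take a plane containing it. The $r$ views of that plane have distinct restrictions to the line, and each pair agrees at no more than $d$ of its points. This proves the second statement.

For the third, start at the regular point and randomize the free coordinates one at a time. The point stays regular with probability at least $(1-\delta)^m\ge9/10$. ■

A *sheet* on a flat $W$ is a map $Z$ on $W$ such that $Z(x)\in A_x$ at every regular point $x\in W$. Restrictions of sheets are sheets.

**Lemma 6** *If a flat $W$ contains a regular point, then it has exactly $r$ sheets, and they take distinct values at every regular point of $W$.*

**Proof:** Any $r+1$ distinct maps take distinct values outside a fraction $\binom{r+1}2md/q\le m\delta\le1/10$ of $W$. They do so at some regular point, and hence cannot all be sheets. It remains to find $r$ sheets that are distinct at every regular point.

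We use induction on the dimension of $W$. In dimension at most 2, take a plane $\pi\supseteq W$ and restrict the members of $A_\pi$. In higher dimension, the induction hypothesis gives the following rule for each proper subflat: at a regular point $x$, exactly one sheet takes each value in $A_x$. In particular, two sheets that agree at one regular point are equal.

Renumber the coordinates so that $x_1,x_2,x_3$ are free in $W$. Fix a regular point $o\in W$ and a value $\beta\in A_o$. For $j\le3$, let $U_j$ be the set of $u$ such that $o^{j\leftarrow u}$ is regular. Then $|U_j|\ge(1-\delta)q$.

On the line through $o$ in direction $j$, take the sheet with value $\beta$ at $o$. For $u\in U_j$, let $Z_{j,u}$ be the sheet on $W\cap\{x_j=u\}$ that agrees with it at $o^{j\leftarrow u}$. Call two sheets *compatible* if they agree wherever both are defined.

*Step 1: Let $i,j\le 3$ be distinct and let $u\in U_i$. For all but $2\delta q$ values $v$, the sheet $Z_{j,v}$ is defined and compatible with $Z_{i,u}$.*

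By Lemma 5, for all but $2\delta q$ values $v$, we have $v\in U_j$ and the point $y=(o^{i\leftarrow u})^{j\leftarrow v}$ is regular. Let $G$ be the sheet with value $\beta$ at $o$ on the plane through $o$ in directions $i$ and $j$. It agrees with $Z_{i,u}$ at the regular point $o^{i\leftarrow u}$, and hence on the line through that point in direction $j$. Thus $G(y)=Z_{i,u}(y)$. By symmetry, $G(y)=Z_{j,v}(y)$. Since $y$ is regular, $Z_{i,u}$ and $Z_{j,v}$ are compatible.

*Step 2: $Z_{1,u}$ and $Z_{2,v}$ are compatible for all $u\in U_1$ and $v\in U_2$.*

By Step 1, there are at least $(1-4\delta)q>d$ values $t$ for which $Z_{3,t}$ is compatible with both. On their common domain, the difference of $Z_{1,u}$ and $Z_{2,v}$ vanishes whenever $x_3$ is one of these values. It has degree at most $d$ in $x_3$, so it is zero.

*Step 3: Some map $Z^\beta$ on $W$ restricts to $Z_{1,u}$ for every $u\in U_1$.*

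Define $Z^\beta$ by interpolating in $x_1$ through $d+1$ of the sheets $Z_{1,u}$. By Step 2, it agrees with each $Z_{2,v}$ at $d+1$ values of $x_1$, and so restricts to $Z_{2,v}$. Since $|U_2|>d$, the same reasoning in $x_2$ shows that it restricts to every $Z_{1,u}$.

*Step 4: The $r$ maps $Z^\beta$ are the required sheets.*

For $u\in U_1$, their restrictions to $x_1=u$ are sheets that differ at $o^{1\leftarrow u}$. So the values $Z^\beta(y)$ are distinct members of $A_y$ at every regular $y\in W$ with $y_1\in U_1$.

Let $x$ be any regular point of $W$, and let $L$ be the line through it in direction 1. This line contains at least $(1-2\delta)q>rd$ such points $y$. Each $Z^\beta$ therefore agrees with one of the $r$ sheets on $L$ at more than $d$ points, and so equals that sheet on $L$. Different values of $\beta$ give different sheets. Hence the values $Z^\beta(x)$ are distinct members of $A_x$. ■

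**Proof of Theorem 1, part 2:** Let $\mathcal A$ be nonzero and coherent, with weight at most $Ck$. Lemma 4 gives $r\le4C/3$, and Lemma 6 gives $r$ sheets on $F^m$.

Let $Z$ be one of them. On a plane $\pi$ through a regular point, $Z$ restricts to a sheet, and thus to a member of $A_\pi$. By (V1)–(V3), the polynomials

$$\frac{\partial Z_\alpha}{\partial x_j}-Z_{\alpha+\mathbf 1_j}\quad(\alpha_j<s-1),\qquad \frac{\partial^{\,d_{cj}+1}Z_{0,c}}{\partial x_j^{\,d_{cj}+1}},\qquad \Phi(x,Z_0(x))$$

vanish at every regular point. They have degree at most $4d$ in each variable, and $4md/q<9/10$, so they are identically zero. As $q>d$, it follows that $Z_0$ is a solution of the system and that $Z=JZ_0$. The sheets therefore come from $r$ distinct satisfying assignments.

Add the encodings of these assignments to $\mathcal A$. The result $\mathcal A'$ is coherent and has weight at most $Ck+rk\le3Ck$. Moreover, $A'_x$ is empty at every regular point of $\mathcal A$, and hence on at least $9/10$ of $F^m$. If $\mathcal A'$ were nonzero, Lemma 5 applied to $\mathcal A'$ would make $A'_x$ nonempty on at least $9/10$ of $F^m$. Therefore $\mathcal A'=0$. ■

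## 5 Lower Bounds for Evaluation and Recognition

**Theorem 2** *Assume randomized ETH. Fix an integer $C\ge2$ and a real $\epsilon$ with $0<\epsilon<1$. No bounded-error algorithm solves either the evaluation problem or the recognition problem in time $n^{(\log n)^{1-\epsilon}}$. This holds even for lists of length polynomial in $n$ whose assignments are $C\log n$-balanced. For evaluation, it holds even if the target is a parity of $\log n$ variables.*

**Proof:** Let $\varphi$ have $M$ clauses and at most one satisfying assignment. Apply Theorem 1 with $\gamma=\epsilon/8$. Let $H$ be $B$ with the extra row $p_0$, and let $\sigma=(0,\ldots,0,1)$.

A nonzero vector of weight at most $Ck$ in $\ker B$ must be the encoding of the unique satisfying assignment. Its inner product with $p_0$ is then 1. Thus $H$ satisfies the hypothesis of Lemma 1 whether or not $\varphi$ is satisfiable, and $X(H)$ is $C\log n$-balanced.

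If $a$ satisfies $\varphi$, then $He(a)=\sigma$, and $E(H,\sigma)$ is a universal set representation of the parity $f_{e(a)}$. If $\varphi$ is unsatisfiable, then no vector $e$ of weight at most $Ck$ satisfies $He=\sigma$, and $E(H,\sigma)$ represents no function in $\mathcal Q$. A recognition algorithm therefore decides whether $\varphi$ is satisfiable.

An evaluation algorithm does so too. Run it on $E(H,\sigma)$ at the assignments $p_1,\ldots,p_N$. Repeat each run to reduce the error, and stop any run that exceeds the time bound. If $a$ satisfies $\varphi$, then with high probability the answers are $f_{e(a)}(p_i)=a_i$. Accept exactly when the answers satisfy $\varphi$.

In either case, the total time is

$$n^{(\log n)^{1-\epsilon}+O(1)}=2^{O(k^{2-\epsilon})}\le 2^{O(M^{1-\epsilon/4})},$$

because $(1/2+\epsilon/8)(2-\epsilon)\le1-\epsilon/4$. This contradicts Fact 1. ■

**Corollary 1** *Under randomized ETH, the representation of $\mathcal Q$ by arbitrary labeled $(n,2\log n)$-universal sets is not honest.*

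The hardness of evaluation does not depend on using a wastefully large set. By a union bound over $2^{O(\log^2n)}$ terms, a random sublist of $O(n^2\log^2n)$ examples is still $(n,2\log n)$-universal with high probability. Every such universal set has at least $n^2$ members.

## 6 Further Applications of the Encoding

### 6.1 Universal Sets Fixed in Advance

In Theorem 2, the formula is encoded in the universal set. A learner, however, chooses its set before it sees any labels. We next construct sets for which the hard instance is carried by the labels alone.

**Theorem 3** *Fix $\gamma>0$. Given a circuit $\Gamma$ of size $M$ that computes an injective function, one can construct an $(n,2\log n)$-universal set $X_\Gamma$ with $\log n=O(M^{1/2+\gamma})$ and the following property. From any $y$ in the range of $\Gamma$, one can compute the labels of $X_\Gamma$ under a parity of $\log n$ variables. The bits of $\Gamma^{-1}(y)$ are the values of this parity at assignments computed from $\Gamma$ alone. All the constructions are deterministic and take time polynomial in $n$.*

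**Proof:** Write a 3-CNF formula with $O(M)$ clauses and a variable for each input and gate, whose satisfying assignments are the computations of $\Gamma$. Apply Theorem 1 with $C=2$. Form $H$ from $B$, the row $p_0$, and the rows $p_i$ for the outputs of $\Gamma$.

A vector in $\ker H$ of weight at most $2k$ is a sum of at most two distinct encodings, since $4C/3<3$. The row $p_0$ forces their number to be even. If there were two, the remaining rows would force two different computations to have the same output, contrary to injectivity. So the vector is zero, and Lemma 1 applies.

Put $X_\Gamma=X(H)$. If $a$ is the computation with output $y$, then $He(a)=(0,\ldots,0,1,y)$. This vector is known from $y$, so the labels of $X_\Gamma$ under $f_{e(a)}$ can be computed. The input bits are the values $f_{e(a)}(p_i)$, as $i$ ranges over the inputs. ■

The time calculation of Theorem 2 now gives the following.

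**Corollary 2** *Suppose there are polynomial-time constructible injective circuits $\Gamma_M$, of size at most $M$, that cannot be inverted in worst-case time $2^{O(M^{1-\zeta})}$ for any $\zeta>0$. Then, for every $0<\epsilon<1$, there is a fixed sequence of $(n,2\log n)$-universal sets, constructible in time polynomial in $n$, on which the evaluation problem cannot be solved in time $n^{(\log n)^{1-\epsilon}}$. This holds even for parities of $\log n$ variables.*

Some assumption about unique solutions is needed for this conclusion. On a set known to be universal, at most one parity of $\log n$ variables fits a given labeling. If P = UP, that parity can be found in polynomial time.

### 6.2 Decoding Far Below the Minimum Distance

**Theorem 4** *Assume randomized ETH. Fix an integer $C\ge2$ and a real $\epsilon$ with $0<\epsilon<1$. Consider binary linear codes of length $n=2^k$ whose minimum distance is promised to exceed $Ck$. No bounded-error algorithm, given a parity-check matrix of such a code and the syndrome of an error of weight $k$, finds the error in time $n^{k^{1-\epsilon}}$.*

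**Proof:** The matrix $H$ in the proof of Theorem 2 defines a code of minimum distance greater than $Ck$. If $a$ satisfies $\varphi$, then $\sigma$ is the syndrome of $e(a)$. Run the decoder for its allotted time, take the inner products of its output with $p_1,\ldots,p_N$, and test whether they satisfy $\varphi$. This decides satisfiability in time $2^{O(M^{1-\epsilon/4})}$, contrary to Fact 1. ■

## 7 Conclusions

Every $(n,2\log n)$-universal set identifies every concept in $\mathcal Q$. Under randomized ETH, however, no general method can use that information much faster than exhaustive search, and increasing the constant 2 does not help. The specification theorem of [11] therefore has no polynomial-time counterpart for arbitrary universal sets, under this hypothesis.

Our bounds do not say that every universal set is hard to use, or that $\mathcal Q$ is hard to learn with well-chosen queries. They show that an efficient learner must rely on some property of its queries beyond universality or balance.

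A quantitative gap remains between the lower bound $n^{(\log n)^{1-\epsilon}}$ and the upper bound $n^{O(\log n)}$. A version of Theorem 1 with $k=O(\sqrt M)$ would close it.

## References

[1] D. Angluin. Queries and Concept Learning. *Machine Learning*, 2:319–342, 1988.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

[3] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking Computations in Polylogarithmic Time. *Proceedings of STOC*, 1991.

[4] E. Ben-Sasson and M. Sudan. Robust Locally Testable Codes and Products of Codes. *Random Structures and Algorithms*, 28(4):387–402, 2006.

[5] E. Ben-Sasson and M. Sudan. Short PCPs with Polylog Query Complexity. *SIAM Journal on Computing*, 38(2):551–607, 2008.

[6] A. Bhattacharyya, A. Gadekar, S. Ghoshal, and R. Saket. On the Hardness of Learning Sparse Parities. *Proceedings of ESA*, 2016.

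[7] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The Complexity of Unique $k$-SAT: An Isolation Lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74(3):386–393, 2008.

[8] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to Within Almost-Polynomial Factors is NP-Hard. *Combinatorica*, 23(2):205–243, 2003.

[9] R. Downey, M. Fellows, A. Vardy, and G. Whittle. The Parametrized Complexity of Some Fundamental Problems in Coding Theory. *SIAM Journal on Computing*, 29(2):545–570, 1999.

[10] I. Dumer, D. Micciancio, and M. Sudan. Hardness of Approximating the Minimum Distance of a Linear Code. *IEEE Transactions on Information Theory*, 49(1):22–37, 2003.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How Many Queries are Needed to Learn? *Journal of the ACM*, 43(5):840–862, 1996.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

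[13] I. Kalev and A. Ta-Shma. Unbalanced Expanders from Multiplicity Codes. *Proceedings of APPROX/RANDOM*, 2022.

[14] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial Lower Bounds for Decision Tree Learning and Testing. *Proceedings of SODA*, 2023.

[15] E. Mossel, R. O'Donnell, and R. Servedio. Learning Functions of $k$ Relevant Variables. *Journal of Computer and System Sciences*, 69(3):421–434, 2004.

[16] J. Naor and M. Naor. Small-Bias Probability Spaces: Efficient Constructions and Applications. *SIAM Journal on Computing*, 22(4):838–856, 1993.

[17] R. Raz and S. Safra. A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. *Proceedings of STOC*, 1997.

[18] G. Vardi. Hardness of Learning Juntas and Decision Trees from Subexponential LWE. arXiv:2611.41514, 2026.

[19] A. Vardy. Algorithmic Complexity in Coding Theory and the Minimum Distance Problem. *Proceedings of STOC*, 1997.
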